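# ON THE SMOOTHNESS NEEDED FOR EXISTENCE AND UNIQUENESS IN NONLINEAR COMPLEMENTARITY THEORY

Claude

*Autonomous unpublished manuscript*

The classical existence and uniqueness theorems of nonlinear complementarity theory impose inequalities on the Jacobian matrix of a differentiable mapping. We study how much regularity these theorems need when the mapping is only assumed to be continuous.

If the ratio condition of Megiddo and Kojima, which contains the conditions of Cottle and Moré, holds at every interior point, then the existence of the partial derivatives suffices for global unique solvability. The univalence theorem of Gale and Nikaido admits the same weakening exactly when the dimension $n$ is at most two.

If the conditions hold only almost everywhere and $n\ge2$, then the critical Sobolev exponent is $n$. The theorems of Cottle, Moré, and Megiddo and Kojima hold in $W^{1,n}_{\rm loc}$, and both existence and uniqueness can fail when the derivatives are locally in weak $L^n$. More precisely, $W^{1,p}$ regularity detects exactly the principal minors of order at most $p$.

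## 1. Introduction

Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous and let $q\in\mathbf R^n$.

**Problem 1.1** (The complementarity problem). Find $z\ge0$ with $f(z)+q\ge0$ and $z^{\rm T}(f(z)+q)=0$.

Following Megiddo and Kojima [14], we say that $f$ has the *GUS property* (global unique solvability) if this problem has exactly one solution for every $q$. An affine mapping has this property precisely when its matrix is a *P-matrix*, that is, when all principal minors are positive [18]. In the nonlinear theory one asks the Jacobian matrix $Df(x)$ to satisfy one of the following conditions, with a constant independent of $x$. Here $A_S$ is the principal submatrix indexed by $S\subset N=\{1,\dots,n\}$, and $\det A_\emptyset=1$.

**Definition 1.2.** For $c>0$, $\epsilon>0$ and $0<\delta<1$, a matrix $A$ satisfies

- **(K)** if $v^{\rm T}Av\ge c\|v\|^2$ for all $v$ (Karamardian [10]);
- **(M)** if $\max_i v_i(Av)_i\ge c\|v\|^2$ for all $v$ (Moré [15]);
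- **(C)** if $\delta\le\det A_S\le\delta^{-1}$ for all $S$ (Cottle [2]);
- **(R)** if $\det A_{S\cup\{i\}}\ge\epsilon\det A_S$ for all $S$ and $i\notin S$ (the ratio condition of [14]).

Each of the first three conditions implies the fourth. Two classical results form the background of this paper. A *rectangle* is a product of intervals, possibly unbounded.

**Theorem 1.3** (Gale and Nikaido [8]). *A differentiable mapping on a rectangle, whose Jacobian matrix is everywhere a P-matrix, is univalent.*

**Theorem 1.4** (Megiddo and Kojima [14, Theorem 3.4]). *A differentiable mapping on $\mathbf R^n_+$ which satisfies* (R) *everywhere has the GUS property.*

Cottle had assumed continuous differentiability, and Megiddo and Kojima showed that continuity of the Jacobian matrix can be dropped. This raises the question of what regularity is really needed. We answer it for conditions imposed everywhere and, in the Sobolev scale, for conditions imposed almost everywhere (a.e.).

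**Theorem 1.5** (Conditions at every point). *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous. Suppose that at every interior point the first partial derivatives exist and their matrix satisfies* (R)*, with a fixed $\epsilon$. Then $f$ has the GUS property.*

The corresponding extension of Theorem 1.3 is true for $n\le2$ (Theorem 3.2). It is false for $n\ge3$, even for Lipschitz mappings (Example 6.3).

Sobolev spaces of mappings on $\mathbf R^n_+$ will refer to the interior of the orthant. For $f\in W^{1,1}_{\rm loc}$ and a compact subset $K$ of the open domain, write
$$\mu_K(t)=\bigl|\{x\in K:\|Df(x)\|>t\}\bigr|,$$
where $|\cdot|$ is Lebesgue measure. If $f\in W^{1,k}_{\rm loc}$, then $\mu_K(t)=o(t^{-k})$ as $t\to\infty$. If $\mu_K(t)=O(t^{-k})$ for every $K$, then $f\in W^{1,p}_{\rm loc}$ for $1\le p<k$.

**Theorem 1.6** (Conditions almost everywhere). *Let $n\ge2$, and consider continuous mappings $f:\mathbf R^n_+\to\mathbf R^n$ of class $W^{1,1}_{\rm loc}$.*

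(i) *If* (R) *holds a.e. and $\mu_K(t)=o(t^{-n})$ for every $K$, then $f$ has the GUS property. In particular,* (R) *a.e. is sufficient in $W^{1,n}_{\rm loc}$.*

(ii) *For every $\delta\in(0,1)$ there is an $f$ with $\mu_K(t)=O(t^{-n})$ for every $K$, which is $C^\infty$ and satisfies* (C) *outside a closed null set, and for which Problem 1.1 has no solution for one $q$ and at least two solutions for another. There is also such an $f$ with* (M) *in place of* (C)*. Both mappings are locally Hölder continuous with every exponent below one.*

Thus each of (C), (M) and (R), imposed a.e., is sufficient in $W^{1,p}_{\rm loc}$ if and only if $p\ge n$. In Section 5 we also prove a Sobolev form of Theorem 1.3 and describe what remains true for $p<n$. We show there that $n$ may be replaced by $d$ when every variable enters at most $d$ components of $f$.

The closest earlier nonsmooth results known to us are those of Song, Gowda and Ravindran [19]. They impose the matrix condition at every point on a whole set of generalized derivatives, such as Clarke's Jacobian, and their mappings are pointwise Lipschitz. For Sobolev mappings, Ball [1] derives global invertibility from a positive determinant and invertible boundary values. Kovalev, Onninen and Rajala [11] derive local invertibility from a differential inclusion and an integrability condition on the distortion. We assume nothing about boundary values or distortion.

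Two of our tools come from earlier work. The extension by projection and the degree count in Section 4 follow [13, 14]. The mapping constructed in the Appendix is a relative of the Sobolev mappings with derivatives of low rank in [5, 9, 12], and uses the same repeated concentration of derivatives. We need its derivative to be very nearly diagonal, and we give a direct construction.

## 2. Preliminaries

We write $e^j$ for the unit vectors and $e$ for their sum. Vector inequalities are componentwise. We put $J_S[f](x)=\det Df(x)_S$ and $t_-=\max(-t,0)$. The symbol $\Omega$ always denotes an open rectangle in $\mathbf R^n$.

A *P$_0$-matrix* has nonnegative principal minors. We use three standard facts [3, Chapter 3].

- **(P1)** $A$ is a P-matrix if and only if $\max_i v_i(Av)_i>0$ for every $v\ne0$.
- **(P2)** If $A$ is a P-matrix, then $Av>0$ for some $v>0$.
- **(P3)** $A$ is a P$_0$-matrix if and only if every $v\ne0$ has an index with $v_i\ne0$ and $v_i(Av)_i\ge0$. In that case $A+\tau I$ is a P-matrix for all $\tau>0$.

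Clearly (K) implies (M), and (C) implies (R). If (M) holds, then $A-c\,e^i(e^i)^{\rm T}$ is a P$_0$-matrix for each $i$ by (P3). This gives (R) with $\epsilon=c$, as in [14, Proposition 3.6].

Let $a\ne b$ and $S=\{i:a_i\ne b_i\}$. The *order* of the pair $(a,b)$ is the number of elements of $S$. The pair is *reversed* by $f$ if
$$(b_i-a_i)(f_i(b)-f_i(a))<0\qquad(i\in S),\tag{2.1}$$
and *weakly reversed* if these products are nonpositive. In the terminology of [16], a *P$_0$-function* is a mapping without reversed pairs, and a *P-function* is one without weakly reversed pairs. P-functions are univalent.

To *normalize* a pair, fix the variables outside $S$, discard the components outside $S$, and change the signs of both $x_i$ and $f_i$ whenever $a_i>b_i$. This preserves the products in (2.1) and the minors indexed by subsets of $S$. Afterwards $a<b$, and (2.1) reads $f(a)>f(b)$.

**Lemma 2.1.** *If $A$ satisfies* (R) *and $c=\epsilon/(2n)$, then $A-cI$ is a P-matrix.*

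**Proof.** For $U\subset S$, condition (R) gives $0<\det A_{S\setminus U}\le\epsilon^{-|U|}\det A_S$. Therefore
$$\det(A-cI)_S=\sum_{U\subset S}(-c)^{|U|}\det A_{S\setminus U}\ge\Bigl[2-\bigl(1+\tfrac1{2n}\bigr)^n\Bigr]\det A_S>0.\qquad\square$$

The next lemma is known from the regularization of P$_0$-functions [4, 17]. We include its proof.

**Lemma 2.2.** *Let $f$ be continuous on $\mathbf R^n_+$. If $f(x)-cx$ is a P$_0$-function in the interior for some $c>0$, then $f$ has the GUS property.*

**Proof.** A reversed pair remains reversed after a small translation in the direction $e$. Hence $f(x)-cx$ is a P$_0$-function on the closed orthant, and $f$ is a P-function there. Put $x^+=\max(x,0)$, $x^-=x-x^+$ and $F(x)=f(x^+)+x^-$. The solutions of Problem 1.1 correspond bijectively to those of $F(x)=-q$.

If $F(x)=F(y)$, then for every $i$
$$(x_i^+-y_i^+)(f_i(x^+)-f_i(y^+))=-(x_i^+-y_i^+)(x_i^--y_i^-)\le0.$$
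Thus $x^+=y^+$, and then $x=y$.

Suppose that $\|x^m\|\to\infty$ while $F(x^m)$ stays bounded. Then $z^m=(x^m)^+$ is unbounded. Along a subsequence, its coordinates in a nonempty set $S$ tend to infinity and the others are bounded. Replacing the coordinates in $S$ by zero gives a bounded sequence $y^m$. For each large $m$ there is an $i\in S$ with
$$F_i(x^m)=f_i(z^m)\ge f_i(y^m)+cz_i^m,$$
which is a contradiction. So $F$ is proper and has closed range. The range is open by invariance of domain, and hence $F$ is bijective. $\square$

**Lemma 2.3.** *Let $\tau>0$, and let $\mathcal B$ be a compact set of matrices whose principal minors of order at most $k$ are positive. Let $B$ range over $\mathcal B$, and let $\Theta$ range over the diagonal matrices with entries in $[0,1]$ and rank at most $k$. Then the matrices*
$$\tau(I-\Theta)+B\Theta,\qquad \tau(I-\Theta)+\Theta B$$
*form a compact set of P-matrices.*

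**Proof.** Compactness is clear. In both cases the minor indexed by $S$ equals
$$\sum_{T\subset S}\ \prod_{i\in T}\theta_i\prod_{i\in S\setminus T}(1-\theta_i)\cdot\tau^{|S\setminus T|}\det B_T.$$
This is a convex combination in which only the terms with $|T|\le k$ can have nonzero weight. $\square$

## 3. Conditions imposed at every point

In this section $Df$ is simply the matrix of partial derivatives. It need not approximate $f$ in any other direction. We therefore work at the maximum of a scalar function, where one variable at a time can be varied.

**Theorem 3.1.** *Let $f:\Omega\to\mathbf R^n$ be continuous. If $Df(x)$ exists and is a P$_0$-matrix at every point, then $f$ is a P$_0$-function.*

**Proof.** Otherwise $g(x)=f(x)+\tau x$ has a reversed pair for some small $\tau>0$, and $Dg$ is everywhere a P-matrix. Choose a reversed pair $(a,b)$ of $g$ of least order, and normalize it. Let $p$ maximize
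$$\prod_i\bigl(g_i(x)-g_i(b)\bigr)$$
over the compact set $X=\{x:a\le x\le b,\ g(x)\ge g(b)\}$. The product is positive at $a$, so $g(p)>g(b)$. Thus $p\ne b$ and $(p,b)$ is reversed. Minimality of the order gives $p<b$.

It follows that $p+te^j\in X$ for every $j$ and all small $t>0$. Put $w_i=1/(g_i(p)-g_i(b))>0$. Differentiating the logarithm of the product along $e^j$, we obtain
$$\sum_i w_i\,\partial_jg_i(p)\le0\qquad\text{for every }j.$$
This contradicts (P1) for the P-matrix $Dg(p)^{\rm T}$. $\square$

**Proof of Theorem 1.5.** By Lemma 2.1 and Theorem 3.1, $f(x)-\epsilon x/(2n)$ is a P$_0$-function in the interior of the orthant. Apply Lemma 2.2. $\square$

Without a uniform constant, univalence depends on the dimension. The case $n=1$ is elementary.

**Theorem 3.2.** *Let $n=2$ and let $f:\Omega\to\mathbf R^2$ be continuous. If $Df(x)$ exists and is a P-matrix at every point, then $f$ is a P-function.*

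**Proof.** (a) Each $f_i$ is strictly increasing in $x_i$, and $f$ is a P$_0$-function. Suppose that $(a,b)$ is weakly reversed. It must have order two, so after normalization $a<b$ and $f(a)\ge f(b)$. Equality holds in some component, say $f_1(a)=f_1(b)=\gamma$.

Consider $p=(s,t)$ with $a_1\le s\le b_1$ and $a_2<t<b_2$. If $s=a_1$, then $f_2(p)>f_2(a)$. If $s>a_1$ and $f_1(p)\le\gamma$, then $f_2(p)\ge f_2(a)$, since otherwise $(a+\tau e^1,p)$ would be reversed for small $\tau>0$. In the same way, $f_2(p)<f_2(b)$ if $s=b_1$, and $f_2(p)\le f_2(b)$ if $s<b_1$ and $f_1(p)\ge\gamma$.

For each $t$ we can choose $s$ so that $f_1(p)=\gamma$, or $s=a_1$ and $f_1(p)>\gamma$, or $s=b_1$ and $f_1(p)<\gamma$. In every case
$$f_2(a)\le f_2(p)\le f_2(b)\le f_2(a).$$
Equality holds throughout. So $s$ is not an endpoint, and $f(p)=f(a)$. Consequently $f$ is constant on an uncountable subset $X$ of the box $[a,b]$.

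(b) For each $p\in X$ there are a nonsingular rational matrix $A$ and a positive integer $m$ such that
$$\|f(p+te^j)-f(p)-tAe^j\|\le\frac{|t|}{2\|A^{-1}\|}\qquad(j=1,2;\ |t|\le1/m).$$
Some choice of $(A,m)$ serves uncountably many points, and hence two distinct points $p,p'$ at distance less than $1/m$. Compare each of them with $(p'_1,p_2)$. Since $f(p)=f(p')$, we get
$$\|A(p'-p)\|\le\frac{|p_1'-p_1|+|p_2'-p_2|}{2\|A^{-1}\|}<\frac{\|p'-p\|}{\|A^{-1}\|},$$
which is impossible. $\square$

## 4. An integral inequality for principal minors

The proof of Theorem 3.1 produces a single bad point, and this is of no use when the hypothesis holds only a.e. We now show that a reversed pair forces a definite amount of negativity in the minors. For a face $\sigma$ of a box, let $T(\sigma)$ be the set of coordinates that vary on $\sigma$.

**Theorem 4.1.** *Let $g$ be $C^1$ near the box $Q$ with opposite vertices $a,b$. Suppose that $(a,b)$ is reversed, and put $r_i=|g_i(b)-g_i(a)|$. Then*
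$$\sum_\sigma\ \frac{1}{\prod_{i\in T(\sigma)}r_i}\int_\sigma\bigl(J_{T(\sigma)}[g]\bigr)_-\ \ge\ 1.\tag{4.1}$$
*The sum is over all faces of positive dimension, including $Q$. Each face carries the Lebesgue measure of its own dimension.*

**Proof.** (a) Normalize the pair. Let $\pi$ be the nearest-point projection onto $Q$, and put
$$G(x)=g(\pi x)+x-\pi x.$$
This mapping is Lipschitz and differs from the identity by a bounded mapping. Its Brouwer degree at any value, on a sufficiently large ball, is therefore one.

Let $H$ be the union of the hyperplanes $x_i=a_i$ and $x_i=b_i$. Then $G(H)$ is a null set. For $x\notin H$, put $T=\{i:a_i<x_i<b_i\}$. Near $x$ the mapping $G$ is $C^1$, and
$$\det DG(x)=J_T[g](\pi x),\qquad G_i(x)=g_i(\pi x)\quad(i\in T).\tag{4.2}$$

(b) Consider the open box $V=\{y:g(b)<y<g(a)\}$, whose volume is $\prod_i r_i$. Every $y\in V$ has the two preimages
$$a+y-g(a)<a,\qquad b+y-g(b)>b.$$
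Let $y\in V\setminus G(H)$. If $\det DG$ were positive at all preimages of $y$, the degree would be their number, which is at least two. So some preimage has $\det DG\le0$.

By (4.2), there is a face $\sigma$ with $T=T(\sigma)\ne\emptyset$ such that $y$ lies in
$$V_\sigma=\bigl\{y\in V:\ (y_i)_{i\in T}=(g_i(p))_{i\in T}\text{ for some }p\in\sigma\text{ with }J_T[g](p)\le0\bigr\}.$$

(c) The area formula on $\sigma$ gives
$$|V_\sigma|\le\prod_{i\notin T}r_i\int_\sigma(J_T[g])_-.$$
The sets $V_\sigma$ cover almost all of $V$. Summing and dividing by $|V|$ yields (4.1). $\square$

**Corollary 4.2.** *Let $f:\Omega\to\mathbf R^n$ be continuous and let $1\le k\le n$. Suppose that on every bounded open rectangle $U$ with $\overline U\subset\Omega$ there are $C^1$ mappings $g_m$ which converge to $f$ in measure and satisfy*
$$\int_U(J_T[g_m])_-\to0\qquad(1\le|T|\le k).$$
*Then $f$ has no reversed pair of order at most $k$.*

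**Proof.** Let $(a,b)$ be such a pair, and let $Q$ be its box. Choose $U\supset Q$, a small ball $W$ about the origin, and $\gamma>0$ with the following properties. First, $Q+W\subset U$. Second, for every $z\in W$ the pair $(a+z,b+z)$ is reversed by $f$, with $r_i\ge2\gamma$ in all varying coordinates.

Let $W_m$ be the set of $z\in W$ for which this pair is reversed by $g_m$ with $r_i\ge\gamma$ in those coordinates. Convergence in measure gives $|W_m|\to|W|$. Apply (4.1) to $g_m$ on $Q+z$ and integrate over $z\in W_m$. By Fubini's theorem,
$$|W_m|\le\sum_\sigma\gamma^{-|T(\sigma)|}\,|\sigma|\int_U\bigl(J_{T(\sigma)}[g_m]\bigr)_-\longrightarrow0,$$
a contradiction. $\square$

The mappings $g_m$ need not be P$_0$-functions. This matters because the P$_0$-matrices do not form a convex set, so that smoothing may destroy the condition.

## 5. Necessary and sufficient conditions for Sobolev mappings

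We use the Lipschitz truncation theorem in the following form [7, Proposition A.1]. If $U$ is a bounded open rectangle, there is a constant $C$ such that for every $f\in W^{1,1}(U;\mathbf R^n)$ and $t>0$ some Lipschitz mapping $g_t$ satisfies
$$\|Dg_t\|\le Ct\ \text{ a.e.},\qquad|\{g_t\ne f\}|\le\frac Ct\int_{U\cap\{\|Df\|>t\}}\|Df\|.\tag{5.1}$$

A continuous mapping in $W^{1,1}_{\rm loc}$ is locally absolutely continuous on almost every line in any given direction. Hence almost every $x$ is *regular*, in the sense that
$$f(x+tv)=f(x)+tDf(x)v+o(t)\qquad\text{for every rational vector }v.\tag{5.2}$$

**Theorem 5.1.** *Let $f:\Omega\to\mathbf R^n$ be continuous and of class $W^{1,1}_{\rm loc}$. Let $1\le k\le n$, and assume that $\mu_K(t)=o(t^{-k})$ for every compact $K\subset\Omega$. Then $f$ has no reversed pair of order at most $k$ if and only if*
$$J_S[f]\ge0\ \text{ a.e.}\qquad(|S|\le k).\tag{5.3}$$

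**Proof.** (a) Suppose that (5.3) fails. Then $J_S[f](x)<0$ at a regular point $x$, for some $S$ with $|S|\le k$. By (P3) there is a nonzero $v$ supported in $S$ such that $v_i(Df(x)v)_i<0$ whenever $v_i\ne0$. We may make $v$ rational without changing its support. By (5.2), the pair $(x,x+tv)$ is reversed for small $t>0$.

(b) Assume (5.3), and fix $U$ as in Corollary 4.2. We claim that the integral in (5.1) is $o(t^{1-k})$. For $k=1$ this follows from the integrability of $Df$. For $k\ge2$ it follows because the integral is at most
$$t\mu_{\overline U}(t)+\int_t^\infty\mu_{\overline U}(s)\,ds.$$
Thus $|\{g_t\ne f\}|=o(t^{-k})$, and in particular $g_t\to f$ in measure. On $\{g_t=f\}$ we have $Dg_t=Df$ a.e. Hence, for $|T|\le k$ and $t\ge1$,
$$\int_U(J_T[g_t])_-\le C't^k\,|\{g_t\ne f\}|\longrightarrow0.$$

Extend each $g_t$ to a Lipschitz mapping on $\mathbf R^n$. Its mollifications converge to it uniformly, and their derivatives converge boundedly a.e. A diagonal choice gives the sequence required in Corollary 4.2. $\square$

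**Proof of Theorem 1.6(i).** Lemma 2.1 and Theorem 5.1 with $k=n$ show that $f(x)-\epsilon x/(2n)$ is a P$_0$-function in the interior of the orthant. Apply Lemma 2.2. $\square$

**Corollary 5.2** (The Gale–Nikaido theorem for Sobolev mappings). *Let $f$ be as in Theorem 5.1 with $k=n$, and let $Df$ be a P-matrix a.e. Then*
$$f^{-1}(f(x))=\{x\}\qquad\text{for almost every }x\in\Omega.$$
*If* (R) *holds a.e., then $f$ is univalent on all of $\Omega$.*

**Proof.** By Theorem 5.1, $f$ is a P$_0$-function. Let $x$ be a regular point at which $Df(x)$ is a P-matrix, and suppose that $f(y)=f(x)$ with $y\ne x$. Normalize $(x,y)$. By (P2) there is a rational $v>0$ with $Df(x)v>0$. Then $(x+tv,y)$ is reversed for small $t>0$, a contradiction.

Under (R), the mapping $f(x)-\epsilon x/(2n)$ is a P$_0$-function, so $f$ is a P-function. $\square$

For sparse systems the exponent need not grow with the dimension.

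**Theorem 5.3.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous, and let $d$ be a positive integer. Suppose that $f_i$ depends only on the variables indexed by $N_i$, and that every index belongs to at most $d$ of the sets $N_1,\dots,N_n$. If $f\in W^{1,d}_{\rm loc}$ and* (R) *holds a.e., then $f$ has the GUS property.*

**Proof.** We use Finner's inequality [6]. On a bounded rectangle with normalized Lebesgue measure, if $u_i$ depends only on the variables indexed by $N_i$, it gives
$$\int\prod_{i\in T}|u_i|\le\prod_{i\in T}\|u_i\|_{L^d}\qquad(T\subset N).$$

Put $g(x)=f(x)-\epsilon x/(2n)$. Condition (R) forces $i\in N_i$, so $g_i$ also depends only on the variables indexed by $N_i$. The same holds for the mollifications $g_m$ of $g$, which converge to $g$ in $W^{1,d}(U)$ for every $U$ as in Corollary 4.2.

Expand $J_T[g_m]-J_T[g]$ by changing one row at a time. Finner's inequality shows that every resulting product tends to zero in $L^1(U)$. Since $J_T[g]\ge0$ a.e. by Lemma 2.1, Corollary 4.2 and Lemma 2.2 apply. $\square$

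The negative results all rest on the following proposition, which is proved in the Appendix.

**Proposition 5.4.** *Let $1\le k<n$ and $0<\eta<1$. There are a mapping $h:\mathbf R^n\to\mathbf R^n$ and a closed null set $Z$ with the following properties.*

(i) *The mapping $h(x)-x$ is $\mathbf Z^n$-periodic, has norm at most $\eta$, and is Hölder continuous with every exponent below one.*

(ii) *Outside $Z$, the mapping $h$ is $C^\infty$ and $Dh=\Lambda+E$, where $\Lambda$ is a nonnegative diagonal matrix of rank at most $k$, and*
$$\|E\|\le\eta(1+\|\Lambda\|)^{-n}.$$

(iii) *We have $h\in W^{1,1}_{\rm loc}$ and $|\{x\in[0,1]^n:\|Dh(x)\|>t\}|\le Ct^{-k-1}$ for all $t>0$.*

The next theorem says that, up to uniform approximation, the positivity a.e. of minors of order greater than $p$ imposes no restriction in $W^{1,p}$.

**Theorem 5.5.** *Let $\Omega$ be bounded, let $g$ be $C^1$ near $\overline\Omega$, and let $1\le p<\infty$. The following are equivalent.*

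(i) *All principal minors of $Dg$ of order at most $p$ are nonnegative in $\Omega$.*

(ii) *On $\Omega$, the mapping $g$ is a uniform limit of continuous mappings in $W^{1,p}(\Omega)$ whose Jacobian matrices are P-matrices a.e.*

**Proof.** Put $k=\min(n,\lfloor p\rfloor)$.

(a) Assume (ii). By Theorem 5.1 the approximating mappings have no reversed pair of order at most $k$. The inequalities (2.1) are strict, so $g$ has none either. Theorem 5.1 and the continuity of $Dg$ give (i).

(b) Assume (i), and put $g_\tau(x)=g(x)+\tau x$ for $\tau>0$. If $k=n$, these mappings prove (ii). Let $k<n$. By (P3), the principal minors of $Dg_\tau$ of order at most $k$ are positive on $\overline\Omega$, and hence on a compact neighbourhood of it. Let $\mathcal B$ be the set of values of $Dg_\tau$ on this neighbourhood.

Take $h$ from Proposition 5.4 with small $\eta$, and define
$$f(x)=\tau x+g_\tau(h(x)).$$
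Since $p<k+1$, we have $f\in W^{1,p}(\Omega)$. For $x\notin Z$, put $B=Dg_\tau(h(x))\in\mathcal B$ and $\Theta=\Lambda(I+\Lambda)^{-1}$. Then
$$Df\,(I+\Lambda)^{-1}=\tau(I-\Theta)+B\Theta+BE(I+\Lambda)^{-1}.$$
The last term is $O(\eta)$, uniformly in $x$. By Lemma 2.3, the right side is a P-matrix once $\eta$ is small enough, and then so is $Df$. Choosing first $\tau$ and then $\eta$ small makes $f$ arbitrarily close to $g$. $\square$

**Remark 5.6.** Karamardian's condition behaves differently. It is preserved by mollification, so a continuous $f\in W^{1,1}_{\rm loc}$ satisfying (K) a.e. is strongly monotone and has the GUS property.

Conditions (C) and (M) *together* are also sufficient for continuous $f\in W^{1,1}_{\rm loc}$. Indeed, (M) bounds all singular values below by $c$, and (C) bounds their product above. Thus $\|Df\|\le c^{1-n}\delta^{-1}$ a.e., and Theorem 1.6(i) applies.

## 6. Examples

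In the first two examples $n\ge2$, and $h$ is given by Proposition 5.4 with $k=n-1$ and a small $\eta\le1/20$. Let $\Pi$ be the cyclic shift, $(\Pi x)_i=x_{i+1}$, with indices modulo $n$.

**Example 6.1** (Cottle's condition fails in weak $L^n$). Let
$$f(x)=x-2\Pi h(x).$$
Outside $Z$ we have $Df=I-2\Pi\Lambda-2\Pi E$. Some diagonal entry of $\Lambda$ vanishes, so $\Pi\Lambda$ becomes strictly triangular after a reordering of the indices. All principal minors of $I-2\Pi\Lambda$ therefore equal one. Those of $Df$ differ from one by at most
$$C_n\|E\|(1+\|\Lambda\|)^{n-1}\le C_n\eta.$$
Thus (C) holds outside $Z$ as soon as $C_n\eta\le1-\delta$.

**Example 6.2** (Moré's condition fails in weak $L^n$). The matrix $B=I-2\Pi$ is nonsingular, and all its proper principal minors equal one. Let
$$f(x)=\tfrac12x+h(Bx).$$
Outside the closed null set $B^{-1}Z$ we have $Df=(I+\Lambda)M$, where
$$M=\tfrac12(I-\Theta)+\Theta B+(I+\Lambda)^{-1}EB,\qquad\Theta=\Lambda(I+\Lambda)^{-1}.$$
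For small $\eta$, Lemma 2.3 places all these matrices $M$ in a compact set of P-matrices. By (P1) and compactness, they satisfy (M) with a common constant. Multiplying the rows by numbers at least one preserves (M), so $Df$ satisfies it too.

**Proof of Theorem 1.6(ii).** Both examples have the stated regularity, by Proposition 5.4. Both have the form
$$f(x)=Lx+r(x),\qquad L=\beta I-2\Pi,\qquad\|r(x)\|_\infty\le\tfrac1{10},$$
with $\beta=1$ or $\beta=3/2$.

For $q=-e$ and $x\ge0$,
$$e^{\rm T}(f(x)+q)\le(\beta-2)e^{\rm T}x-\tfrac{9}{10}n<0.$$
So the problem has no feasible point.

For $q=e$, the origin is a solution. To find another, note that $Le=(\beta-2)e$ and $\|Lx\|_\infty\ge(2-\beta)\|x\|_\infty$. The continuous mapping
$$x\mapsto\frac{e}{2-\beta}-L^{-1}r(x)$$
therefore takes its values in the cube $(2-\beta)^{-1}[\frac9{10},\frac{11}{10}]^n$. By Brouwer's theorem it has a fixed point there. This point is positive and satisfies $f(x)+e=0$. $\square$

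Corollary 5.2 also fails for these mappings. Since $\det L=\beta^n-2^n<0$, their degree on large balls is $-1$, while every point outside the exceptional set has local degree $+1$. Every such point $x$ therefore shares its value with another point $y$. The bound on $r$ gives $\|y-x\|_\infty\le2/5$, so $y>0$ whenever $x\ge e$.

For $2\le d\le n$, take either example in $d$ variables and add the components $f_i(x)=x_i$ for $i>d$. This shows that the exponent in Theorem 5.3 cannot be lowered in general.

**Example 6.3** (Partial derivatives do not suffice for univalence when $n\ge3$). For $x\in\mathbf R^3$ put $s=(x_1+x_2+x_3)/3$ and $u=x-se$. Define
$$\psi(x)=\frac{u_1^3+u_2^3+u_3^3}{\|u\|^2}+\frac{\|u\|^2}{1+\|u\|^2}\arctan s,\qquad f(x)=u+\frac{\psi(x)}{100}\,e,$$
with $\psi=0$ on the line $u=0$. The function $\psi$ is continuous. Off this line it is smooth, and $\|\nabla\psi\|\le5+\pi/2+1<8$. Hence $f$ is Lipschitz.

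If $x$ is on the line, then $\psi(x+te^j)=t/3+O(t^2)$, so $\partial_j\psi(x)=1/3$. Thus $Df$ exists everywhere. It is a rank-one perturbation of the identity, and
$$J_S[f]=1-\frac{|S|}3+\frac1{100}\sum_{j\in S}\partial_j\psi.$$
For $|S|\le2$ this is at least $1/3-16/100>0$. The full determinant equals $1/100$ on the line. Elsewhere it equals
$$\frac{\|u\|^2}{100(1+\|u\|^2)(1+s^2)}>0.$$

So $Df$ is a P-matrix at every point. Nevertheless $f(te)=0$ for all $t$, and Problem 1.1 with $q=0$ has a whole ray of solutions. For $n>3$, add the components $f_i(x)=x_i$.

**Example 6.4** (The null set in Corollary 5.2 cannot be omitted). The Lipschitz mapping $f(x_1,x_2)=(x_1,|x_1|x_2)$, of a type familiar from [1], has a P-matrix as its Jacobian matrix whenever $x_1\ne0$. It collapses the line $x_1=0$ to a point.

## 7. Concluding remarks

For continuous mappings, the ratio condition at every point needs no regularity beyond the existence of the matrix to which it refers. Imposed almost everywhere, it is sufficient when the distribution function of $\|Df\|$ is locally $o(t^{-n})$. For $n\ge2$ the bound $O(t^{-n})$ is not enough, even if all principal minors are arbitrarily close to one.

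Two questions remain open. First, suppose that the partial derivatives of a continuous mapping exist everywhere, but (R) holds only a.e. We do not know whether the GUS property follows without any integrability assumption. A positive answer would resemble the Looman–Menchoff theorem for the Cauchy–Riemann equations.

Second, Theorem 5.3 gives the best exponent in terms of $d$ alone. We have not determined the best exponent for each individual pattern $N_1,\dots,N_n$.

## Appendix

**Proof of Proposition 5.4.** (a) *Functions of one variable.* Let $H=[0,\frac12]+\mathbf Z$. For $m\ge1$ choose a smooth function $\rho_m$ of period one and mean one which vanishes outside $H$ and satisfies
$$0\le\rho_m\le2(1+2^{-m}).$$
We shall choose positive integers $\nu_m$ such that $2\nu_m$ divides $\nu_{m+1}$. Put
$$w_m(t)=\prod_{l=1}^m\rho_l(\nu_lt),\qquad c_m=\int_0^1w_m,\qquad\varphi_m(t)=\frac1{c_m}\int_0^tw_m.$$
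In particular $w_0=1$ and $\varphi_0(t)=t$. Each $\varphi_m(t)-t$ has period one.

Suppose that $\nu_1,\dots,\nu_m$ are fixed and $\nu_{m+1}\to\infty$. Periodic averaging gives $c_{m+1}\to c_m$ and $\varphi_{m+1}\to\varphi_m$ uniformly. We can therefore keep $c_m>1/2$ for all $m$. Since $\prod_{l\ge1}(1+2^{-l})<3$, we then have
$$0\le\varphi_m'\le6\cdot2^m.$$

The derivative $\varphi_m'$ vanishes outside the closed set
$$C_m=\{t:\nu_lt\in H\text{ for }1\le l\le m\}.$$
These sets decrease, and the divisibility condition gives $|C_m\cap[0,1]|=2^{-m}$.

(b) *The construction.* Put $\Phi_m(x)=(\varphi_m(x_1),\dots,\varphi_m(x_n))$ and $L_m=12\cdot2^m$. Let $Z_m$ be the set of points having at least $k+1$ coordinates in $C_m$. These sets are closed, periodic and decreasing, and
$$|Z_m\cap[0,1]^n|\le\binom n{k+1}2^{-m(k+1)}<2^n\,2^{-m(k+1)}.$$
Hence $Z=\bigcap_mZ_m$ is a closed null set.

Start with $\chi_0=1$ and $Y_0=\mathbf R^n$. For $m\ge1$, once $\nu_m$ has been chosen, take a smooth periodic function $\chi_m$ with values in $[0,1]$ which equals one near $Z_m$. Its support $Y_m$ can be taken within distance $1/m$ of $Z_m$, inside the interior of $\{\chi_{m-1}=1\}$, and with
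$$|Y_m\cap[0,1]^n|\le2^n\,2^{-m(k+1)}.\tag{A.1}$$
The sets $Y_m$ then decrease to $Z$.

For $m\ge0$, once $\chi_m$ has been chosen, take $\nu_{m+1}$ so large that $c_{m+1}>1/2$ and
$$\sup\|\Phi_{m+1}-\Phi_m\|\cdot\bigl(1+\sup\|\nabla\chi_m\|\bigr)\le\eta\,2^{-m^2-1}(1+L_m)^{-n}.\tag{A.2}$$
Define
$$h(x)=x+\sum_{m=0}^\infty\chi_m(x)\bigl(\Phi_{m+1}(x)-\Phi_m(x)\bigr).\tag{A.3}$$

The $m$-th summand is periodic, has norm at most $\eta2^{-m^2-1}$, and has Lipschitz constant at most $L_m+1$. Its Hölder seminorm with exponent $\alpha<1$ is thus at most $2^{-m^2(1-\alpha)}(L_m+1)^\alpha$. These numbers are summable, and (i) follows.

(c) *The derivative.* Let $x\notin Z$, so that $x\in Y_m\setminus Y_{m+1}$ for exactly one $m$. Near $x$ we have $\chi_l=1$ for $l<m$ and $\chi_l=0$ for $l>m$. Hence, near $x$,
$$h=(1-\chi_m)\Phi_m+\chi_m\Phi_{m+1}.$$
So $h$ is smooth there, and $Dh=\Lambda+E$ with
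$$\Lambda=(1-\chi_m)D\Phi_m+\chi_mD\Phi_{m+1},\qquad E=(\Phi_{m+1}-\Phi_m)(\nabla\chi_m)^{\rm T}.$$
The matrix $\Lambda$ is diagonal with entries in $[0,L_m]$, and (A.2) gives the required bound on $E$.

If $x\notin Z_m$, then at most $k$ coordinates of $x$ lie in $C_m$, and only these can give nonzero entries of $\Lambda$. If $x\in Z_m$, then $\chi_m(x)=1$ and $\Lambda=D\Phi_{m+1}(x)$. This matrix has rank at most $k$, because $x\notin Y_{m+1}\supset Z_{m+1}$. This proves (ii).

(d) *Integrability.* Let $\Gamma=L_m+1$ on $Y_m\setminus Y_{m+1}$. By (c), $\|Dh\|\le\Gamma$ outside $Z$. Given $t>0$, let $m$ be the least index with $L_m+1>t$. Then $\{\Gamma>t\}\subset Y_m$ and $13\cdot2^m>t$. By (A.1),
$$|\{\Gamma>t\}\cap[0,1]^n|\le2^n(13/t)^{k+1}.$$
In particular $\Gamma$ is locally integrable, since $k\ge1$.

Let $h_M$ be the smooth mapping obtained by stopping the sum in (A.3) at $m=M$. It equals $h$ outside $Y_{M+1}$, and it equals $\Phi_{M+1}$ near $Y_{M+1}$. Thus $\|Dh_M\|\le\Gamma$ and $Dh_M\to Dh$ outside $Z$. Since $h_M\to h$ uniformly, dominated convergence shows that $h\in W^{1,1}_{\rm loc}$ with weak derivative $Dh$. This proves (iii). $\square$

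## References

[1] J.M. Ball, "Global invertibility of Sobolev functions and the interpenetration of matter", *Proceedings of the Royal Society of Edinburgh* 88A (1981) 315–328.

[2] R.W. Cottle, "Nonlinear programs with positively bounded Jacobians", *SIAM Journal on Applied Mathematics* 14 (1966) 147–158.

[3] R.W. Cottle, J.-S. Pang and R.E. Stone, *The linear complementarity problem* (Academic Press, Boston, 1992).

[4] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems", *SIAM Journal on Control and Optimization* 37 (1999) 1150–1161.

[5] D. Faraco, C. Mora-Corral and M. Oliva, "Sobolev homeomorphisms with gradients of low rank via laminates", *Advances in Calculus of Variations* 11 (2018) 111–138.

[6] H. Finner, "A generalization of Hölder's inequality and some probability inequalities", *Annals of Probability* 20 (1992) 1893–1901.

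[7] G. Friesecke, R.D. James and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity", *Communications on Pure and Applied Mathematics* 55 (2002) 1461–1506.

[8] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings", *Mathematische Annalen* 159 (1965) 81–93.

[9] S. Hencl, "Sobolev homeomorphism with zero Jacobian almost everywhere", *Journal de Mathématiques Pures et Appliquées* 95 (2011) 444–458.

[10] S. Karamardian, "The nonlinear complementarity problem with applications, Part 1", *Journal of Optimization Theory and Applications* 4 (1969) 87–98.

[11] L.V. Kovalev, J. Onninen and K. Rajala, "Invertibility of Sobolev mappings under minimal hypotheses", *Annales de l'Institut Henri Poincaré C* 27 (2010) 517–528.

[12] Z. Liu and J. Malý, "A strictly convex Sobolev function with null Hessian minors", *Calculus of Variations and Partial Differential Equations* 55 (2016), article 58.

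[13] A. Mas-Colell, "Homeomorphisms of compact, convex sets and the Jacobian matrix", *SIAM Journal on Mathematical Analysis* 10 (1979) 1105–1109.

[14] N. Megiddo and M. Kojima, "On the existence and uniqueness of solutions in nonlinear complementarity theory", *Mathematical Programming* 12 (1977) 110–130.

[15] J.J. Moré, "Coercivity conditions in nonlinear complementarity problems", *SIAM Review* 16 (1974) 1–16.

[16] J.J. Moré and W. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings", *Linear Algebra and Its Applications* 6 (1973) 45–68.

[17] G. Ravindran and M.S. Gowda, "Regularization of P₀-functions in box variational inequality problems", *SIAM Journal on Optimization* 11 (2000) 748–760.

[18] H. Samelson, R.M. Thrall and O. Wesler, "A partition theorem for Euclidean n-space", *Proceedings of the American Mathematical Society* 9 (1958) 805–807.

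[19] Y. Song, M.S. Gowda and G. Ravindran, "On characterizations of P- and P₀-properties in nonsmooth functions", *Mathematics of Operations Research* 25 (2000) 400–408.
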